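# The $L^p$-stable band-limited spaces on the symmetric group

Claude

*Autonomous unpublished manuscript*

## Abstract

Functions on permutations of $n$ objects are often approximated by keeping some Fourier matrices and discarding the rest. For each fixed $1<p<\infty$, $p\neq2$, we determine which of these truncations are bounded in $L^p$ uniformly in $n$. They are exactly those assembled from boundedly many of the coarsest layers of the simplest bi-invariant coset based multiresolution analysis, allowing for complements and multiplication by the sign character. Projection onto interactions of order at most $k$ has norm $e^{\Theta(k)}$ for $k\le cn$. Conversely, a truncation of norm $M<cn^{c}$ can only distinguish the first $O(\log 2M)$ layers. All constants depend only on $p$.

## 1 Introduction

In ranking and in multi-object tracking, one has to manipulate functions on a set of size $n!$. A standard way to compress such a function $f$ is to compute its Fourier transform on the symmetric group $\mathbb S_n$,

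$$\hat f(\lambda)=\sum_{\sigma\in\mathbb S_n}f(\sigma)\rho_\lambda(\sigma),$$

and keep only the matrices indexed by some set $\mathcal B$ of partitions of $n$ [2][3][4]. We call $\mathcal B$ a **band**, and write $P_{\mathcal B}$ for the resulting orthogonal projection.

Kondor and Dempsey [1] pointed out that such truncations suffer from a Gibbs phenomenon, and proposed coset based multiresolution analysis (CMRA) as a foundation for wavelets on $\mathbb S_n$. In its bi-invariant form, their theory gives one multiresolution for every initial band, and the axioms do not favor any particular one. Neither does the $L^2$ norm, in which every $P_{\mathcal B}$ is a contraction. The classical way to tell good truncations from bad ones is to measure them in $L^p$.

On the circle, the partial sums of a Fourier series are uniformly bounded for $1<p<\infty$, by a theorem of M. Riesz. For $p\ne2$ this fails for spherical truncation in higher dimensions [5], and for polyhedral truncation on compact semisimple Lie groups [6]. Parcet et al. [7] classified the local behavior of completely bounded idempotent multipliers on the duals of Lie groups. On product spaces, Bourgain [8] and Kwapień [9] showed that projection onto degree at most $k$ has norm at most $C^k$ in any dimension. On $\mathbb S_n$, the closest results are the hypercontractive inequalities of Filmus et al. [10] and of Keevash and Lifshitz [11], which bound higher norms of functions that are not concentrated on cosets.

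In this paper we classify the stable bands on $\mathbb S_n$, which, to our knowledge, has not been done before. The spaces of the simplest bi-invariant CMRA are stable, with the same exponential dependence on $k$ as in a product space. Our main result is the converse: every uniformly stable family of bands is built from these spaces. Thus stability singles out, from all the bi-invariant multiresolutions of [1], the one that sorts functions by order of interaction.

## 2 Bands and their order

Let $\Lambda_n$ be the set of partitions of $n$. For $\lambda\in\Lambda_n$ we write $\lambda^\top$ for the conjugate partition, $[\lambda]$ for the irreducible module, $d_\lambda$ for its dimension, $\chi_\lambda$ for its character, and $U_\lambda$ for the corresponding isotypic space of functions. Thus $P_{\mathcal B}$ projects onto $\bigoplus_{\lambda\in\mathcal B}U_\lambda$. We use the hook length formula and the rules of Young and Pieri freely [12].

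The **level** of $\lambda$ is $n-\lambda_1$, and its **colevel** is $n-\lambda^\top_1$. Multiplication by the sign character exchanges $U_\lambda$ and $U_{\lambda^\top}$. The bi-invariant CMRA generated by the constant functions [1, Example 2] consists of the spaces

$$V_k=\bigoplus_{\lambda_1\ge n-k}U_\lambda .$$

Equivalently, $V_k$ is spanned by products of at most $k$ indicators $1[\sigma(i)=j]$ [13]. We denote the orthogonal projection onto $V_k$ by $\Pi_k$. For an operator $T$, $\|T\|_p$ is its norm on $L^p(\mathbb S_n)$ with the uniform measure.

**Definition 1** *A band $\mathcal B$ is **$k$-regular** if its indicator function is constant on*

- *R1. the partitions of level $j$, for each $j<k$,*
- *R2. the partitions of colevel $j$, for each $j<k$, and*
- *R3. the set of all remaining partitions.*

*The **order** $\operatorname{ord}(\mathcal B)$ is the least such $k$, or $\infty$ if there is none.*

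When $2k\le n$ these classes are disjoint, and the bands of order at most $k$ are their unions.

**Theorem 1** *Let $1<p<\infty$, $p\ne2$. There are $c,C>0$, depending only on $p$, such that*

$$e^{ck}\le\|\Pi_k\|_p\le e^{Ck}\qquad\text{for }0\le k\le cn,$$

*and $\|P_{\mathcal B}\|_p\le e^{C\operatorname{ord}(\mathcal B)}$ whenever $\operatorname{ord}(\mathcal B)\le cn$.*

**Theorem 2** *Let $1<p<\infty$, $p\ne2$. There is a $c>0$, depending only on $p$, such that for every $n$ and every nonempty band $\mathcal B\subseteq\Lambda_n$,*

$$\|P_{\mathcal B}\|_p\ \ge\ c\,\min\{e^{c\operatorname{ord}(\mathcal B)},\ n^{c}\}.$$

*Together with Theorem 1, this shows that a sequence of bands $\mathcal B_n\subseteq\Lambda_n$ satisfies $\sup_n\|P_{\mathcal B_n}\|_p<\infty$ if and only if $\limsup_n\operatorname{ord}(\mathcal B_n)<\infty$.*

**Example 1** The band $\{(n),(n-1,1),(n-2,2)\}$ splits level 2, so its norm grows like a power of $n$. Adding $(n-2,1,1)$ makes the norm bounded.

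**Example 2** Projection onto a single $U_\lambda$ is uniformly bounded for $(n)$, $(n-1,1)$ and their conjugates. For large $n$, every other singleton has order at least $n/2$, and hence norm at least $cn^c$.

By duality it suffices to treat an exponent $q>2$. Its conjugate exponent is $q'$. From now on, $c$, $C$ and implied constants are positive, depend only on the exponents involved, and may change between occurrences. Theorem 1 is proved in Sections 4 and 5.1, and Theorem 2 in Section 6.

## 3 Multipliers

A **multiplier** is a function $m$ on $\Lambda_n$, real valued unless stated otherwise. It defines the operator $T_m$ that acts on $U_\lambda$ as $m(\lambda)$. We have $\sup|m|\le\|T_m\|_q=\|T_m\|_{q'}$. By the Marcinkiewicz–Zygmund theorem [14], this norm is unchanged when $T_m$ acts on Hilbert space valued functions.

We write $\lambda=(s,\mu)$ for the partition with first row $s$ and remaining rows $\mu$. If $|\mu|=k=n-s$, the hook length formula gives

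$$Z(s,\mu):=\binom nk\frac{d_\mu}{d_\lambda}=\prod_{j\le\mu_1}\Big(1+\frac{\mu_j^\top}{s-j+1}\Big).\tag{1}$$

In particular,

$$1/Z(s,\mu)\ge1-2k/n\qquad\text{if }k\le n/4.\tag{2}$$

### 3.1 Passing to subgroups

Let $n=a+b$ and $\nu\in\Lambda_b$. The **compression** of $m$ by $\nu$ is the multiplier on $\Lambda_a$ given by

$$m^\nu(\mu)=\sum_{\lambda\in\Lambda_n}\omega^\lambda_{\mu\nu}\,m(\lambda),\qquad\omega^\lambda_{\mu\nu}=\frac{c^\lambda_{\mu\nu}\,d_\lambda}{\binom na d_\mu d_\nu},$$

where the $c^\lambda_{\mu\nu}$ are the Littlewood–Richardson coefficients. The weights $\omega^\lambda_{\mu\nu}$ are nonnegative and sum to one.

Let $I_0$ be multiplication by the indicator of $\mathbb S_{n-1}$. The **leakage** $\eta(m)=\|(I-I_0)T_mI_0\|_2$ measures how much of a function $T_m$ can move out of this window. For $n\le1$ we set $\eta=0$.

**Lemma 1** *We have $\|T_{m^\nu}\|_q\le\|T_m\|_q$ and $\eta(m^\nu)\le\eta(m)$.*

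**Proof.** The operator $T_m$ is convolution with $\frac1{n!}\sum_\lambda m(\lambda)d_\lambda\chi_\lambda$. Let $H=\mathbb S_a\times\mathbb S_b$, with $\mathbb S_a$ acting on the last $a$ letters. Extend a function on $H$ by zero, apply $T_m$, and restrict to $H$. This amounts to convolution with the restricted kernel, which acts on $U_\mu\otimes U_\nu$ as $m^\nu(\mu)$. So it sends $f\otimes\chi_\nu$ to $T_{m^\nu}f\otimes\chi_\nu$, which gives the first bound. If $f$ is supported on permutations fixing $n$, then so is $f\otimes\chi_\nu$, which gives the second. ∎

**Lemma 2** *Let $n\ge2$. Then $\eta(m)\le(n-1)^{1/q-1/2}\|T_m\|_q$. If $\lambda$ and $\xi$ differ by moving one box, then $|m(\lambda)-m(\xi)|\le2\sqrt n\,\eta(m)$.*

**Proof.** Let $H=\mathbb S_{n-1}$, let $f$ be supported on $H$, and let $g$ be supported on its complement, which is a single double coset. Define the $L^2(H\times H)$ valued function $F(\sigma)=(f(h\sigma h'))_{h,h'\in H}$, and define $G$ from $g$ in the same way. Then $|F|$ and $|G|$ are constant on their supports. Since $T_m$ commutes with translations,

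$$|\langle T_mf,g\rangle|=|\langle T_mF,G\rangle|\le\|T_m\|_{q'}\|F\|_{q'}\|G\|_q=(n-1)^{1/q-1/2}\|T_m\|_q\|f\|_2\|g\|_2 .$$

For the second claim, let $\mu\in\Lambda_{n-1}$ be contained in both $\lambda$ and $\xi$. Take $f\in U_\mu$, extend it by zero, and normalize it in $L^2$. The proof of Lemma 1 gives $I_0T_mf=m^{(1)}(\mu)f$ and $\|P_{\{\kappa\}}f\|_2^2=\omega^\kappa_{\mu,(1)}$ for every $\kappa\in\Lambda_n$. Hence

$$\eta(m)^2\ge\sum_\kappa\omega^\kappa_{\mu,(1)}\big(m(\kappa)-m^{(1)}(\mu)\big)^2.\tag{3}$$

For $\kappa=\lambda$ and $\kappa=\xi$, the weight is $d_\kappa/(nd_\mu)\ge1/n$. ∎

### 3.2 Rounding

Compressing a projection need not give a projection. The next lemma repairs small errors, at the price of lowering the exponent.

**Lemma 3** *Let $2<u<q$. There is a $C$ with the following property. Let $T$ be a self-adjoint operator with $\|T\|_q\le M$, where $M\ge2$, all of whose eigenvalues are within $M^{-C}$ of $\{0,1\}$. Then the spectral projection $P$ for the eigenvalues near $1$ satisfies $\|P\|_u\le2M$.*

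**Proof.** Put $\varepsilon=M^{-C}$. We use the standard amplification polynomials

$$\beta_d(x)=\sum_{i>d}\binom{2d+1}ix^i(1-x)^{2d+1-i}.$$

They satisfy $\beta_0(x)=x$, $\beta_d(1-x)=1-\beta_d(x)$, and $|\beta_d(x)|\le\varepsilon(5\varepsilon)^d$ for $|x|\le\varepsilon\le1/4$. So $P=T+\sum_{d\ge0}\Delta_d$, where $\Delta_d=\beta_{d+1}(T)-\beta_d(T)$ satisfies

$$\|\Delta_d\|_2\le(5\varepsilon)^{d+1},\qquad\|\Delta_d\|_q\le M^{9(d+1)}.$$

If $C$ is large, the Riesz–Thorin theorem gives $\|\Delta_d\|_u\le2^{-d-1}$. Interpolating between $q$ and $q'$ gives $\|T\|_u\le M$. ∎

## 4 Stability of the coset based spaces

The upper bounds of Theorem 1 follow from the next proposition. Indeed, a projection of order $k\le cn$ is $0$ or $I$ plus a signed sum of at most $2k$ projections onto single levels and colevels. The first half of the proof adapts Stein's sector argument [15] and Pisier's use of periodicity [16]. The second half removes a correction factor that has no counterpart in product spaces.

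**Proposition 1** *For $k\le cn$, the projection onto the partitions of level $k$ has norm at most $C^k$ on $L^q$.*

**Proof.** The case $k=0$ is trivial, so let $k\geq 1$. Put $n_0=\lfloor n/2\rfloor$. For $a\le n_0$, let $E_a$ be the average, over all $a$-element sets $A$, of the conditional expectation given $\sigma|_A$. This is a contraction of every $L^p$. It acts on $U_\lambda$ as the fraction of the dimension of $[\lambda]$ that is fixed by $\mathbb S_{n-a}$. For $\lambda=(n-\ell,\mu)$, the branching rule shows that this fraction is

$$\binom a\ell\frac{d_\mu}{d_\lambda}=Z(n-\ell,\mu)\binom a\ell\Big/\binom n\ell .$$

Let $E(t)$ be the expectation of $E_a$ when $a$ is binomial with parameters $n_0$ and $t$. On level $\ell$ it equals $t^\ell E_{n_0}$. So $E(t)$ is a polynomial in $t$ that is a contraction of $L^\infty$ for $0\le t\le1$, and of $L^2$ for complex $|t|\le1$.

Apply Stein's interpolation theorem [14] to $w\mapsto E(\exp(-e^{\pm i\pi w/2}))$ on the strip $0\le\operatorname{Re}w\le1$. It shows that $E(e^{-z})$ is a contraction of $L^q$ for $|\arg z|\le\pi/q$. This sector contains the segment $q+i[-\pi,\pi]$, which is mapped onto the circle $|t|=e^{-q}$. By Cauchy's formula, the coefficient of $t^k$ in $E(t)$ has norm at most $e^{qk}$.

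Let $s=n-k$, and let $Y$ act as $Z(s,\mu)$ on $U_{(s,\mu)}$ and as zero on all other levels. Using the preceding argument with $2q$ in place of $q$, together with (2), we find for $k\le n/4$ that

$$\|Y\|_{2q}\le(4e^{2q})^k,\qquad\|Y\|_2\le2.$$

It remains to divide by $Z$. Let $X_i=\sum_{j<i}(j\,i)$ be the Jucys–Murphy elements. A symmetric function of them acts on $U_\lambda$ by evaluation at the contents of the boxes of $\lambda$ [17]. Consider

$$F(x)=\frac x{x-s}\prod_{i=1}^n\big(1-(x-X_i)^{-1}\big)=\sum_{d\ge0}F_d\,x^{-d}.$$

For $|x|\ge2n$ this has norm at most $2e$ on every $L^p$, so $\|F_d\|_{2q}\le2e(2n)^d$.

On $U_{(s,\mu)}$, the factors from the first row cancel $x/(x-s)$. There remain $k$ factors, whose contents have absolute value at most $k$. Their product is holomorphic and bounded by $e$ for $|x|\ge2k$. Therefore $F_d$ has eigenvalues of modulus at most $e(2k)^d$ on level $k$. At $x=s$, the product telescopes along columns to $1/Z(s,\mu)$. So the projection that we want is $\sum_ds^{-d}YF_d$.

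Interpolating between $L^2$ and $L^{2q}$ gives a $\theta>0$ such that

$$\|s^{-d}YF_d\|_q\le C^k\big(4(k/n)^\theta\big)^d .$$

For $k\le cn$ the ratio of this geometric series is at most $1/2$. ∎

## 5 Test functions

Most of our lower bounds use a classical test for mean convergence [18]. For a nonzero function $f$, possibly Hilbert space valued, let

$$R_q(f)=\|f\|_q\|f\|_{q'}/\|f\|_2^2 .$$

This does not depend on the normalization of the measure. Suppose that $T$ acts on a space $\mathcal E$ as the orthogonal projection onto $f\in\mathcal E$, and that $\mathcal E$ contains $|f|^{q'-2}f$ (taken to be zero where $f=0$). Applying $T$ to this function gives

$$\|T\|_q\ge R_q(f).\tag{4}$$

The spaces $\mathcal E$ below are defined by symmetries under left and right translations. They are therefore preserved by all multipliers, and contain $|f|^{q'-2}f$ whenever they contain $f$. We need different test functions for partitions with two rows, partitions of high level, and hooks.

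### 5.1 Partitions with two rows

**Proposition 2** *Let $1\le k\le cn$. If $\mathcal B$ contains $(n-k,k)$, but no $(n-j,j)$ with $k<j\le4k$, then $\|P_{\mathcal B}\|_q\ge e^{ck}$.*

**Proof.** Let $x_i=1[\sigma(i)\le n/2]$ for $i\le4k$. Functions of these variables lie in $\bigoplus_{j\le4k}U_{(n-j,j)}$. By the branching rule, those in the $j$'th summand form a space of dimension $\binom{4k}j$. Comparing dimensions, the ones that lie in $V_j$ are exactly the polynomials of degree at most $j$.

Group the variables into $k$ quadruples, each consisting of two pairs. Let $\mathcal E$ consist of the functions that are symmetric within every pair, and change sign when the two pairs of any quadruple are exchanged. Every monomial of such a function meets every quadruple. So $\mathcal E\cap V_{k-1}=0$, and $\mathcal E\cap V_k$ is spanned by

$$f=\prod_{i=1}^k(x_{4i-3}+x_{4i-2}-x_{4i-1}-x_{4i}).$$

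Hence (4) applies to $P_{\mathcal B}$ and $f$.

Each value of $(x_1,\dots,x_{4k})$ has probability $2^{-4k}e^{O(k^2/n)}$. It follows that $R_q(f)\ge R_q(y)^ke^{-O(k^2/n)}$, where $y$ is a single factor evaluated at independent fair bits. Since $|y|$ takes two different nonzero values, Hölder's inequality is strict, and $R_q(y)>1$. ∎

This completes the proof of Theorem 1. The next proposition shows that along partitions with two rows, a bounded multiplier changes slowly.

**Proposition 3** *If $\|T_m\|_q\le M$ and $1\le b\le cn$, then*

$$|m(n-b,b)-m(n-b+1,b-1)|\le CM\,(b^{-1/2}+b/n).$$

**Proof.** Write $m_i=m(n-i,i)$, and let $a=\lfloor n/3\rfloor$. Let $t(\sigma)$ count the $i\le b$ with $\sigma(i)\le a$. Its distribution is $\pi(t)\propto\binom at\binom{n-a}{b-t}$. Functions of $t$ meet each $U_{(n-i,i)}$, $0\le i\le b$, in a line, and polynomials of degree $i$ in $t$ lie in $V_i$. So the $i$'th line is spanned by the $i$'th orthogonal polynomial for $\pi$. The last of these is

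$$\varphi(t)=(-1)^t\binom bt\Big/\pi(t),\tag{5}$$

since this function is orthogonal to all polynomials of degree less than $b$.

Let $\mathbb E_u$ denote expectation under the distribution proportional to $|\varphi|^u\pi$, and let $\bar t=\mathbb E_2t$. The function $(t-\bar t)\varphi$ is orthogonal to $\varphi$ and to polynomials of degree at most $b-2$, so it lies in $U_{(n-b+1,b-1)}$. Thus, for every real $x$,

$$(T_m-m_{b-1})\big((t-x)\varphi\big)=(m_b-m_{b-1})(\bar t-x)\varphi .$$

Taking norms,

$$|m_b-m_{b-1}|\,|\bar t-x|\le2M\,(\mathbb E_q|t-x|^q)^{1/q}.\tag{6}$$

Under $\mathbb E_u$, the ratio between the probabilities of $t+1$ and $t$ is

$$\frac{b-t}{t+1}\Big(\frac{n-a-b+t+1}{a-t}\Big)^{u-1}=\frac{b-t}{t+1}\,2^{u-1}\big(1+O(b/n)\big).$$

So $t$ lies stochastically between two binomial variables with $b$ trials and success probabilities $\theta_u\pm O(b/n)$, where $\theta_u=2^{u-1}/(1+2^{u-1})$. Take $x=\theta_qb$. The right side of (6) is then $O(M(\sqrt b+b^2/n))$. Since $\theta_q>\theta_2$ and $b\le cn$, we also have $|\bar t-x|\ge cb$. ∎

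### 5.2 Partitions of high level

Call $\lambda$ **wide** if $\lambda_1\ge\lambda_1^\top$.

**Proposition 4** *Let $\gamma=1/2-1/q$. If $\mathcal B$ contains a wide partition, and all of its wide partitions have level at least $n^{1-\gamma}$, then $\|P_{\mathcal B}\|_q\ge cn^{\gamma/4}$.*

**Proof.** We may assume that $n$ is large. Let $\lambda=(s,\mu)$ be a wide partition in $\mathcal B$ with $s$ maximal, and put $k=n-s$. Since $\lambda$ is wide, $n\le s^2$.

Split the letters into sets $A$ and $B$ of sizes $s$ and $k$. Let $H=\mathbb S_A\times\mathbb S_B$, with the representation $\rho=1\otimes\rho_\mu$. Let $\mathcal E$ be the space of $d_\mu\times d_\mu$ matrix valued functions satisfying

$$F(h\sigma h')=\rho(h)F(\sigma)\rho(h'),\qquad h,h'\in H.$$

We measure matrices by $|X|^2=\operatorname{tr}(X^*X)/d_\mu$. By Pieri's rule, $\mathcal E$ has one dimension for each $\xi\in\Lambda_n$ such that $\xi/\mu$ is a horizontal strip. Every such $\xi\neq\lambda$ is wide and has $\xi_1>s$. So $P_{\mathcal B}$ acts on $\mathcal E$ as the projection onto

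$$\Phi(\sigma)=J^*\rho_\lambda(\sigma)J,$$

where $J:[\mu]\to[\lambda]$ is an $H$-equivariant isometry.

Give each coset of $H$ mass one. The double coset on which $|\sigma(B)\cap A|=r$ has mass $N_r=\binom sr\binom kr$, and $|\Phi|$ is constant on it. Let $w_r$ be the integral of $|\Phi|^2$ over this double coset. Then $w_0=1$, and Schur orthogonality gives $\sum_rw_r=Z:=Z(s,\mu)$. We bound $\|\Phi\|_q$ from below using only $H$, and $\|\Phi\|_{q'}$ using only the $r$'th double coset. By (4),

$$\|P_{\mathcal B}\|_q^2\ \ge\ w_rN_r^{2\gamma}/Z^2\qquad\text{for every }r.\tag{7}$$

*Computing $w_r$.* Let $g$ be an involution exchanging an $r$-element set $R\subseteq B$ with a subset of $A$, and fixing the other letters. Let $Q_R$ be the projection onto the $\mathbb S_R$-fixed vectors of $[\mu]$, and put $\tau_r=|Q_R|^2$. Since $g$ conjugates $\mathbb S_R$ into $\mathbb S_A$, we have $\Phi(g)=Q_R\Phi(g)Q_R$.

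If $v\ne0$ is fixed by $\mathbb S_R$, then $Jv$ is fixed by $\mathbb S_A\times\mathbb S_R$. Under $\mathbb S_{A\cup R}$ it generates a multiplicity free sum of modules $[(s+r-j,j)]$ with $j\le r$. As $\lambda_1=s$, only $j=r$ can occur. By the argument for (5), the spherical function of this module takes the value $(-1)^d/\binom sd$ on permutations that exchange $d$ letters between $A$ and $R$. Hence $\Phi(g)=(-1)^r\binom sr^{-1}Q_R$, and

$$w_r=\tau_r\binom kr\Big/\binom sr.\tag{8}$$

*Estimates.* The average of $Q_R$ over all $r$-element sets $R$ is $\tau_rI$. Evaluating it at a unit vector fixed by $\mathbb S_{\mu_1}$ gives $\tau_r\ge\binom{\mu_1}r/\binom kr$. Therefore

$$w_r\ge\binom{\mu_1}r\Big/\binom sr.\tag{9}$$

Applying (8) to $(s+1,\mu)$ gives $Z(s+1,\mu)=\sum_rw_r(1-\frac r{s+1})$. On the other hand, (1) and $\mu_j^\top\le s$ give

$$\frac{Z(s+1,\mu)}Z=\prod_{j\le\mu_1}\Big(1-\frac{\mu_j^\top}{(s-j+2)(s-j+1+\mu_j^\top)}\Big)\le\exp\Big(-\frac k{2s(s+1)}\Big).$$

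Since $k\le s^2$, it follows that

$$\frac1Z\sum_rr\,w_r\ge\frac k{4s}.\tag{10}$$

Finally, let $L=\ln Z$. Using $\mu_j^\top\le s$ in (1) gives $Z\le\binom{2s}s$, so $L\le2s$. Using $\mu_j^\top\le k/j$ gives $L\le2k(1+\ln s)/s\le kn^{-1/3}$.

*Choosing $r$.* If $Z\le n^{\gamma/4}$, take $r=1$. Then $w_1=k/s\ge n^{-\gamma}$ and $N_1\ge n-1$, so the right side of (7) is at least $n^{\gamma/2}/2$.

Otherwise $L>\frac\gamma4\ln n$. Put $r_0=\lceil L/16\rceil$. For $r_0\le r\le\min(s,k/2)$ we have $N_r\ge(k/r_0)^{r_0}\ge n^{L/48}$. It suffices to find such an $r$ with $w_r\ge e^{-L}n^{-2}$, because the right side of (7) is then at least $n^{\gamma L/24-2}e^{-3L}\ge n$.

If $\mu_1\ge s/2$, take $r=r_0\le s/4$. Then (9) gives $w_r\ge4^{-r}\ge e^{-L}$.

If $\mu_1<s/2$, then (1) gives $L\le2k/s$. Hence $s\le k/2$, and the mean in (10) is at least $L/8$. The terms with $r<r_0$ contribute at most $L/16$ to this mean. So some $r$ between $r_0$ and $s$ has $w_r\ge Z/s^2\ge n^{-2}$. ∎

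### 5.3 Hooks

A hook whose leg is long, but much shorter than its arm, need not be covered by the preceding tests. Here the obstruction comes from the cycles of a random mapping.

**Proposition 5** *There are $c,C>0$ with the following property. Let $n\ge10h$, $M\ge2$ and $\|T_m\|_q\le M$. Suppose that on the partitions with at most $h$ rows and level at most $2h$, the multiplier $m$ is within $M^{-C}$ of the indicator of the hook $\kappa=(n-h+1,1^{h-1})$. Then $M\ge ch^c$.*

**Proof.** We may assume that $h$ is large. Split the letters into $h$ blocks whose sizes differ by at most one, and let $x_i\in\{1,\dots,h\}$ be the block containing $\sigma(i)$. Let $\mathcal E$ consist of the functions of $x_1,\dots,x_{2h}$ that are symmetric in each pair $(x_{2i-1},x_{2i})$, and alternating under permutations of the $h$ pairs. By Young's rule, only partitions with at most $h$ rows and level at most $2h$ occur in $\mathcal E$.

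With $e_1,\dots,e_h$ the standard basis of $\mathbb R^h$, define $f\in\mathcal E$ by

$$f=\det\big(e_{x_1}+e_{x_2},\ \dots,\ e_{x_{2h-1}}+e_{x_{2h}}\big).$$

By multilinearity, $f$ is a sum of functions that are alternating in $h$ positions and symmetric in the other $n-h$. Such functions lie in $U_\kappa\oplus U_{(n-h,1^h)}$. The second partition has too many rows, so $f\in U_\kappa$.

In fact, $f$ spans $\mathcal E\cap U_\kappa$. For the left action, the subgroup preserving the blocks fixes a single line in $[\kappa]$, because a semistandard tableau of shape $\kappa$ on $h$ symbols is determined by its content. For the right action, recall that $[\kappa]$ is the $(h-1)$'th exterior power of $[(n-1,1)]$. The vectors fixed by $\mathbb S_2^h\times\mathbb S_{n-2h}$ form a copy of $\bigwedge^{h-1}\mathbb R^h$. Under permutations of the pairs, this contains the sign representation exactly once.

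The orthogonal projection $Q$ onto $\mathcal E$ is an average of signed translations. It is therefore a contraction of $L^q$ that commutes with $T_m$. Applying Lemma 3 to $T_mQ$ with $u=(q+2)/2$, and then (4), gives $R_u(f)\le2M$.

To estimate $R_u(f)$, consider the multigraph on $\{1,\dots,h\}$ with edges $\{x_{2i-1},x_{2i}\}$. The function $f$ is the determinant of its unsigned incidence matrix. It vanishes unless every component has exactly one cycle and all cycles are odd, where loops have length one. In that case $|f|=2^{\mathrm{cyc}}$, where $\mathrm{cyc}$ is the number of cycles.

Now count the ways of selecting one position from each pair so that every vertex is selected once. There are $2^{\mathrm{cyc}}$ if every component has exactly one cycle, and none otherwise. By symmetry, there is therefore a constant $D>0$ such that for every $v>0$,

$$\mathbb E|f|^v=D\ \mathbb E^*\big[2^{(v-1)\mathrm{cyc}}\,1(\text{all cycles are odd})\big].$$

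Here $\mathbb E^*$ is conditional on $x_{2i-1}=i$ for all $i$, so that the graph is that of the mapping $\psi(i)=x_{2i}$.

The values of $\psi$ are drawn without replacement from a fixed multiset, so they are exchangeable. Given its set of cyclic points, $\psi$ is thus a uniform permutation of that set. If $z$ is the number of cyclic points, we obtain

$$\mathbb E|f|^v=D\ \mathbb E^*a_z(2^{v-1}),\qquad\text{where}\qquad\sum_za_z(\theta)x^z=\exp\Big(\theta\sum_{\ell\text{ odd}}\frac{x^\ell}\ell\Big)=\Big(\frac{1+x}{1-x}\Big)^{\theta/2}.$$

For $z\ge1$ we have $a_z(2)=2$, and for fixed $\theta>0$ we have $a_z(\theta)\ge cz^{\theta/2-1}$ [19, Chapter VI]. By Hölder's inequality,

$$R_u(f)\ge\tfrac12\,\mathbb E^*\big[a_z(2^{u-1})^{1/u}a_z(2^{u'-1})^{1/u'}\big]\ge c\,\mathbb E^*z^\zeta,\qquad\zeta=\frac14\Big(\frac{2^u}u+\frac{2^{u'}}{u'}\Big)-1 .$$

Since $u\ne u'$, the weighted arithmetic–geometric mean inequality gives $\zeta>0$.

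It remains to show that $z$ is usually large. Follow the orbit $1,\psi(1),\psi^2(1),\dots$ up to its first repetition. Since $n\ge10h$, at each step every vertex has conditional probability between $1/(2h)$ and $2/h$ of coming next. The expected number of steps is therefore $O(\sqrt h)$. The probability of closing a cycle shorter than $h^{1/4}$ is at most $O(\sqrt h)\cdot2h^{1/4}/h=O(h^{-1/4})$. So $R_u(f)\ge ch^{\zeta/4}$. ∎

## 6 The classification

We prove Theorem 2 by induction, removing one long row or column at a time. Since this only approximately preserves projections, the induction is over multipliers that are nearly $\{0,1\}$ valued. Fix $u=(q+2)/2$ and $\alpha=1/2-1/u$.

**Proposition 6** *For every $M\ge2$ there are $K\le C\log M$ and $N\le M^C$ with the following property. Let $\varepsilon_n=1/10$ for $n\le N$, and $\varepsilon_n=n^{-\alpha}$ for $n>N$. Let $m$ be a multiplier on $\Lambda_n$, for any $n$, such that*

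$$\|T_m\|_q\le M,\qquad\eta(m)\le\frac1{10\sqrt N},\qquad\sup|m-1_{\mathcal B}|\le\varepsilon_n\tag{11}$$

*for some band $\mathcal B$. Then $\mathcal B$ is $K$-regular. If $n\le N$, then $\mathcal B$ is empty or all of $\Lambda_n$.*

**Proof.** We choose the constants in the following order.

- $K$ is the least integer with $e^{cK}>3M$, where $c$ comes from Proposition 2 for the exponent $u$.
- $K_1=O(M^2)$ is an integer with $K_1\ge100K$ and $2CMK_1^{-1/2}\le1/8$, where $C$ comes from Proposition 3.
- $M_1=3M(1+e^{CK})$, where $C$ comes from Theorem 1 for the exponent $u$.
- $N$ is a sufficiently large fixed power of $M$.

Each condition on $N$ used below asks that a positive power of $N$ exceed a fixed power of $M$, so this choice is possible.

If $n\le N$, Lemma 2 shows that moving a box changes $m$ by at most $1/5$, and so does not affect membership in $\mathcal B$. Any two partitions are connected by such moves, which settles this case.

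Now let $n>N$, and assume the proposition for all smaller $n$. Put $n_1=n^{1-\alpha}$ and $N_1=N^{1-\alpha}$.

*Step 1: the structure of a single level.* For $k\le3n_1$, let $\mathcal B_k=\{\mu\in\Lambda_k:(n-k,\mu)\in\mathcal B\}$. In the compression $m^{(n-k)}(\mu)$, the partition $(n-k,\mu)$ has weight $1/Z(n-k,\mu)$. By (2),

$$\sup|m^{(n-k)}-1_{\mathcal B_k}|\le\varepsilon_n+4k/n\le13n^{-\alpha}\le\varepsilon_k .$$

By Lemma 1, the compression satisfies (11). Hence $\mathcal B_k$ is $K$-regular. In particular, each level $k\le N_1$ is either contained in $\mathcal B$ or disjoint from it, by the case already settled.

*Step 2: low levels.* Proposition 3 shows that the partitions $(n-b,b)$ with $K_1\le b\le3n_1$ are either all in $\mathcal B$ or all outside it. Replacing $m$ by $1-m$ and $\mathcal B$ by its complement if necessary, we may assume that they are outside. The conclusions of Step 1 still hold. We now have $\|T_m\|_q\le2M$, and Lemma 3, applied to the original multiplier, gives $\|P_{\mathcal B}\|_u\le3M$.

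If $(n-b,b)\in\mathcal B$ for some $1\le b<K_1$, apply Proposition 2 to the largest such $b$. It gives $e^{cb}\le3M$, so $b<K$. Together with Step 1, this shows that

$$\mathcal B\text{ contains no partition of level between }K\text{ and }N_1.\tag{12}$$

*Step 3: reduction to shapes close to hooks.* We claim that for $K\le k\le3n_1$, every member of $\mathcal B_k$ has colevel less than $K$. Suppose otherwise. Then $k>N_1$ by (12). Moreover, $\mathcal B_k$ contains a partition $(k-j,\nu)$ with $j=|\nu|\le K$. Indeed, the offending member either has level less than $K$, or lies in the class R3, which also contains $(k-K,K)$.

For $K_1\le b\le k-j$, let $\lambda^b=(n-j-b,b,\nu)$. We apply (1) and (2) to each of the first two rows, and use $d_{(n-j-b,b)}\le\binom{n-j}b$. This shows that in $m^\nu(n-j-b,b)$, the partition $\lambda^b$ has weight at least $1-2k/n-2j/b$. Therefore

$$|m^\nu(n-j-b,b)-m(\lambda^b)|\le1/10 .$$

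By Lemma 1 and Proposition 3, the values $m^\nu(n-j-b,b)$ for consecutive $b$ differ by at most $1/4$. So membership of $\lambda^b$ in $\mathcal B$ does not depend on $b$. It follows that $\lambda^{K_1}\in\mathcal B$, which contradicts (12).

*Step 4: excluding shapes close to hooks.* Let $\mathcal B'$ be $\mathcal B$ with the levels below $K$ removed. Since $P_{\mathcal B'}=P_{\mathcal B}(I-\Pi_{K-1})$, Theorem 1 gives $\|P_{\mathcal B'}\|_u\le M_1$. We claim that $\mathcal B'$ has no member of level at most $n_1$. Suppose that it does.

Let $i(\lambda)$ be the number of boxes of $\lambda$ outside its first row and first column. By Step 3, every member of $\mathcal B'$ of level at most $3n_1$ has $i(\lambda)<K$. Among these members, let $h$ be the least number of rows, and let $j$ be the largest value of $i(\lambda)$ attained with $h$ rows. Then $N_1-K\le h\le n_1+1$. By the regularity of $\mathcal B_{h-1+j}$, every partition with $h$ rows and $i(\lambda)=j$ belongs to $\mathcal B'$.

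Compress $1_{\mathcal B'}$ by the partition $(1)$ a total of $j$ times, obtaining a multiplier $m'$ on $\Lambda_{n-j}$ with $\|T_{m'}\|_u\le M_1$. Consider the Markov chain that adds one box at a time, passing from $\mu$ to $\lambda$ with probability $d_\lambda/(|\lambda|d_\mu)$. Then $m'(\xi)$ is the probability that this chain, started at $\xi$, is in $\mathcal B'$ after $j$ steps.

Let $\xi$ have at most $h$ rows and level at most $2h$. The endpoint of the chain has level at most $2h+K\le3n_1$. So $m'(\xi)=0$ unless $i(\xi)<K$ and $\xi$ has at least $h-K$ rows.

In that remaining case, every shape $\mu$ visited has first row and first column of length at least $h-K$, and second row and second column of length at most $2K$. By the hook length formula, the probability of lengthening the first row is at most $1/(\mu_1-\mu_2+1)\le2/h$. The same bound holds for the first column. So, with probability at least $1-4K/h$, the endpoint $\lambda$ has as many rows as $\xi$, and $i(\lambda)=i(\xi)+j$. By the choice of $h$ and $j$, such a $\lambda$ is in $\mathcal B'$ exactly when $\xi$ is the hook with $h$ rows.

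Thus $m'$ satisfies the hypothesis of Proposition 5, with exponent $u$, bound $M_1$ and error $4K/h$. We conclude that $M_1\ge c(N_1-K)^c$, contradicting the choice of $N$.

*Step 5: high levels.* Every member of $\mathcal B'$ has level greater than $n^{1-\alpha}$. If one of them were wide, Proposition 4 with exponent $u$ would give $M_1\ge cN^{\alpha/4}$, which is again impossible.

So, whether or not we took a complement in Step 2, the indicator of $\mathcal B$ is constant on each level below $K$, and constant on the wide partitions of level at least $K$. The multiplier $\lambda\mapsto m(\lambda^\top)$ formed from the original $m$ also satisfies (11), for the conjugate band. Hence the conjugate statements hold as well. There is a partition with $\lambda_1=\lambda_1^\top$, and its level and colevel are at least $(n-1)/2\ge K$. So the constants on the two sides agree, and $\mathcal B$ is $K$-regular. ∎

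**Proof of Theorem 2.** Let $m=1_{\mathcal B}$ and $M=2\|P_{\mathcal B}\|_q\ge2$. By Lemma 2, the conditions (11) hold as soon as $n\ge M^C$. So either $n<M^C$, or Proposition 6 gives $\operatorname{ord}(\mathcal B)\le C\log M$. ∎

## 7 Applications

Throughout this section $p\in(1,\infty)\setminus\{2\}$ is fixed.

### 7.1 Choosing a multiresolution

The bands used for smoothing are usually closed upward in the dominance order. Call a nonempty band **low-pass** if it has this property and its space has dimension at most $n!/2$.

**Corollary 1** *A sequence of low-pass bands $\mathcal B_n$ has $\sup_n\|P_{\mathcal B_n}\|_p<\infty$ if and only if $P_{\mathcal B_n}=\Pi_{d_n}$ for all large $n$, with $d_n$ bounded.*

**Proof.** Sufficiency is Theorem 1. Conversely, by Theorem 2, $\mathcal B_n$ is $K$-regular for a fixed $K$ and all large $n$. The classes R1 and R2 have total dimension at most $2n^{2K}$, so R3 is too large to be in $\mathcal B_n$. The partition $(n-K,K)$ lies in R3 and dominates every partition in R2, so these are excluded too. Finally, $(n-j+1,j-1)$ dominates every partition of level $j$. The levels present therefore form an initial segment. ∎

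The bi-invariant CMRA that starts from $V_d$ is $V_d\subseteq V_{d+1}\subseteq\cdots$ [1, Proposition 2]. Up to a bounded shift of the index, then, there is only one bi-invariant CMRA whose initial space is low-pass and uniformly stable. For it, Theorem 1 shows that truncation is also nearly optimal in $L^p$:

$$\|f-\Pi_kf\|_p\le(1+e^{Ck})\min_{g\in V_k}\|f-g\|_p\qquad(k\le cn).$$

An unstable band cannot be rescued by projecting obliquely. Averaging any projection onto its space over left and right translations, as in [20], gives $P_{\mathcal B}$ without increasing the norm.

### 7.2 Summing Fourier series

**Corollary 2** *Order $\Lambda_n$ in any way, and let $1\le M<cn^c$. At most $C\log(2M)$ of the resulting partial sum operators have norm at most $M$ on $L^p$.*

**Proof.** By Theorem 2, their bands have order at most $K=O(\log 2M)$. They are therefore nested unions of $2K+1$ classes. ∎

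The instability already appears at second order. Taking $\mu=(n-2,1)$ in (3), the weight of $(n-2,2)$ is $(n-3)/(2n-4)$. So Lemma 2 gives

$$\|P_{\{(n-2,2)\}}\|_p\ge\big(\tfrac12-o(1)\big)\,n^{|1/2-1/p|}.$$

Since $\Pi_2$ is uniformly bounded, any basis of $V_2$ whose elements each lie in a single isotypic space has unconditional constant at least $cn^{|1/2-1/p|}$ in $L^p$. A wavelet basis in which coefficients can be discarded at will, with bounds independent of $n$, must therefore mix different Fourier components.

## 8 Conclusions

For $1<p<\infty$, $p\ne2$, we have identified the bi-invariant spaces of functions on $\mathbb S_n$ that admit projections bounded independently of $n$. They are generated by the coarsest layers of a single coset based multiresolution, together with their multiples by the sign character and complements. We have not tried to optimize the exponent of $n$ in Theorem 2. The corresponding classification for spaces that are only left-invariant remains open.
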